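\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\BN}{BN}

\title{SGD on Normalized Networks Learns\\ Noisy Polynomial Thresholds Without a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that stochastic gradient descent (SGD) learns every constant degree polynomial threshold function on the Boolean cube, whatever the size of its coefficients, in polynomial time and under every input distribution. The guarantee survives Massart label noise, where it matches the best error bound known for any efficient algorithm. The network is deep, batch normalized and has early exits. Its hidden weights have the Xavier initialization, and all weights are trained together with one constant step size.

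In particular, SGD learns all halfspaces and all decision lists. These classes require exponential norm in every fixed kernel space. The proof shows that a deep random network with damped batch normalization represents a polynomial with a norm governed by its values on the data, even if its coefficients are exponentially large, while the gradients remain polynomially bounded.
\end{abstract}

\section{Introduction}

Daniely~\cite{daniely17} proved that SGD from a random initialization learns the conjugate kernel class of the network~\cite{dfs16}, in time polynomial in the norm of the target. He observed that this accounts for much of what is known to be efficiently PAC learnable, and named three exceptions: polynomial thresholds with unrestricted coefficients, decision lists, and parities.

The first two are basic successes of learning theory. They are linearly separable in polynomial dimension, and can be learned even with label noise. What they lack is a margin. For every normalized kernel there is a decision list on $n$ bits that can be separated with margin $1$ only by functions of norm $2^{\Omega(n^{1/3})}$~\cite{bvw07,df19}. Hence no bound that is polynomial in a fixed kernel norm can cover these classes. The classical algorithms for general polynomial thresholds use linear programming, or repeatedly rescale the data.

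In this paper we show that SGD learns both classes once the network has two further components: batch normalization~\cite{is15} and early exits~\cite{branchy16,li17}. We consider a fully connected network whose first layer has activation $z\mapsto z^d$, and whose later layers are linear and batch normalized. At regular intervals there is a linear prediction head, at which an example may leave the network. The normalization is damped, in the sense that its variance estimate is shrunk towards $1$. The hidden weights start as independent Gaussians and the heads start at zero. There is no step size schedule and no layerwise training. Our main theorem has the following consequences, each valid for every input distribution.
\begin{itemize}
\item SGD learns in polynomial time all constant degree polynomial thresholds on $\{\pm1\}^n$, including all halfspaces and decision lists. For real inputs, the time is polynomial in the \emph{logarithm} of the inverse margin.
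\item If each label is flipped with an unknown, input dependent probability of at most $\mu<\frac12$, then SGD reaches expected error $\mu+\epsilon$ in polynomial time. For halfspaces, no efficient algorithm of any kind was known to do this before~\cite{dgt19}, and efficient statistical query algorithms cannot substantially improve on it~\cite{nt22}.
\item SGD learns polynomial size DNF formulas in time $2^{\tilde O(n^{1/3})}$, and decision trees of size $s$ in time $n^{O(\log s)}$. These are the running times of the dedicated algorithms~\cite{ks04,blum92}.
\end{itemize}

The main new ingredient is Theorem~\ref{thm:init}, which concerns the network near its initialization. It shows that the normalized layers amplify directions of small variance by an exponential factor, and yet their output is only polynomially sensitive to the weights. The first property replaces the missing margin. The second allows all layers to be trained with an inverse polynomial step size.

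\subsection{Related work}

\paragraph{Guarantees on SGD.} The bounds of~\cite{daniely17}, and the learning guarantees based on the neural tangent kernel~\cite{jgh18}, are polynomial in a kernel norm. Results on gradient methods for linear classification, such as~\cite{bgms18,fcg21}, assume a margin or anti-concentration near the decision boundary. Abbe and Sandon~\cite{as20} show that SGD can emulate any efficient learner, using a network and initial weights that are built to encode that learner. Recently, Barzilai~\cite{barzilai26} and Chen, Liang and Wang~\cite{clw26} separated distribution-free learning by ReLU networks from dimension complexity. Their classes are chosen for the separation, and their running time bounds are superpolynomial in the input dimension. Our classes have polynomial dimension complexity, so we give no such separation. On the other hand, they are standard classes, the time is polynomial, and noise is allowed.

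\paragraph{Batch normalization in random networks.} Daneshmand, Joudaki and Bach~\cite{djb21} showed that deep random linear networks with batch normalization orthogonalize their inputs. With Gaussian weights this comes with exponentially large gradients~\cite{yang19}. See also~\cite{shdj26} for exponential lower bounds on Lipschitz constants. Meterez et al.~\cite{meterez24} obtain a gradient bound that does not depend on the depth, for orthogonal weights and a linearly independent batch whose size equals the width. They bound the expected \emph{logarithm} of the gradient by a polynomial in the width and in a measure of how ill conditioned the input is. We need the gradient itself to be polynomial, for arbitrarily ill conditioned data and in a neighborhood of the initialization. Damping places the network close to criticality, in the spirit of~\cite{schoenholz17}.

\paragraph{Learning halfspaces with noise.} Creating a margin by whitening and outlier removal is due to Blum, Frieze, Kannan and Vempala~\cite{bfkv98}; see also~\cite{dv04}. Diakonikolas, Gouleakis and Tzamos~\cite{dgt19} handle Massart noise by combining it with a leaky ReLU loss, classifying the confident examples, and recursing on the rest. Our analysis of the exits in Section~\ref{sec:cascade} follows their plan. We do not improve their running time. Our point is that a random network trained by SGD carries out such a computation. The loss we use is that of Bartlett and Wegkamp~\cite{bw08}, and the multiplier on the heads is the scaling of~\cite{cob19}.

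\subsection{Discussion and future directions}

Our networks are not among the skeleton realizations of~\cite{daniely17}, and we do not determine whether SGD on ordinary unnormalized networks learns all halfspaces. As in~\cite{daniely17}, the hidden weights are trained but move little. The representation nevertheless changes a great deal. The heads decide which examples reach the deeper layers, and the normalization adapts to those examples.

The proof uses several other features of the model. Normalization statistics are computed over all the training examples that reach a layer, rather than over the mini-batch. The layers after the first have no activation function. Arithmetic is exact. The exponents in our bounds are large, and we have not tried to reduce them. It would be interesting to remove any of these restrictions, and especially to replace the exits by ordinary nonlinearities. Our method says nothing about parities.

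\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[z]_+=\max(z,0)$. We set $\sign(0)=1$. The symbols $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$ hide universal constants.

\paragraph{Input space.} Fix $n\ge2$ and a degree $1\le d\le n$, and let $\cX=[-1,1]^n$. Let $N=\binom{n+d}{d}$, and let $\phi(\x)\in\R^N$ be the vector of all monomials of degree at most $d$. Note that $\|\phi(\x)\|^2\le N$. Unless stated otherwise, a \emph{polynomial} is a function $p=\langle w,\phi\rangle$, and $\|p\|=\|w\|$.

\paragraph{Supervised learning.} The learner receives a sample $S=\{(\x_i,y_i)\}_{i=1}^m$, drawn i.i.d.\ from a distribution $\cD$. For a loss $\ell$ we let $\cL_S(f)=\frac1m\sum_i\ell(f(\x_i),y_i)$, and for a classifier $h$ we let $\cL^{0-1}_\cD(h)=\Pr_\cD(h(\x)\ne y)$. For a nonempty $I\subseteq[m]$, we denote by $\mean_I$ and $\var_I$ the mean and variance over $\x_i$, with $i$ uniform in $I$.

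\begin{definition}
A distribution $\cD$ on $\cX\times\{\pm1\}$ is \emph{$(d,b,\mu)$-separable} if there is a polynomial $p$ with $\|p\|\le2^b$ such that, almost surely,
\[
|p(\x)|\ge1\qquad\text{and}\qquad \Pr\left(y\ne\sign p(\x)\mid\x\right)\le\mu .
\]
\end{definition}

Thus the margin may be as small as $2^{-b}$, and $\mu=0$ is the noiseless case. We always take $b\ge1$ and $0<\epsilon\le\frac12$. For classification we use the generalized hinge loss~\cite{bw08},
\[
\ell^\nu(\hat y,y)=\nu[1-y\hat y]_++(1-2\nu)[-y\hat y]_+,\qquad 0<\nu\le\tfrac12 .
\]
It is convex and $1$-Lipschitz in $\hat y$.

\paragraph{Normalized networks.} For a damping parameter $0<\delta\le\frac12$, a nonempty $I\subseteq[m]$ and $z:\cX\to\R$, define
\[
\BN_I(z)=\frac{z-\mean_I z}{\sqrt{1-\delta+\delta\var_I z}} .
\]
This is the layer of~\cite{is15} with stabilizing constant $(1-\delta)/\delta$, fixed gain $\delta^{-1/2}$ and no shift. On vectors it acts coordinatewise.

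The network has width $r$ and consists of a first layer followed by $K$ \emph{blocks} of $L$ layers each. Let $\Lambda=KL$ and $\bar\x=(\x,1)$. Each block $j$ has an \emph{active set} $I_j\subseteq[m]$, and we write $I(l)=I_j$ for $(j-1)L<l\le jL$. The hidden layers are
\[
h_0(\x)=(W_0\bar\x)^d,\qquad h_l=\BN_{I(l)}(W_lh_{l-1})\quad(1\le l\le\Lambda),
\]
where $W_0\in\R^{r\times(n+1)}$, $W_l\in\R^{r\times r}$, and the power is taken coordinatewise. We write $\W=(W_0,\dots,W_\Lambda)$, and measure distances between such tuples in the Frobenius norm. Block $j$ ends with a representation, a head and an exit score,
\[
\xi_j(\x)=\left(\frac{h_{jL}(\x)}{\sqrt r},\,1\right),\qquad f_j(\x)=\alpha\langle v_j,\xi_j(\x)\rangle,\qquad \chi_j(\x)=|f_j(\x)|+\frac{\|\xi_j(\x)\|^2}{K}.
\]
Here $v_j\in\R^{r+1}$ is trained and $\alpha>0$ is fixed.

An input \emph{exits} at the first block with $\chi_j(\x)\ge\theta_j$, where the $\theta_j$ are fixed thresholds. That is, it leaves when the head is confident or when its representation is unusually large. The prediction is then $\sign f_j(\x)$. The active sets consist of the training examples that have not yet left:
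\[
I_1=[m],\qquad I_{j+1}=\{i\in I_j:\chi_j(\x_i)<\theta_j\}.
\]
Blocks with an empty active set are dropped, and an input that never exits is labelled $1$. Test inputs are normalized with the statistics of the training set.

\paragraph{Neural network learning.} We analyze the following algorithm. Back-propagation passes through the means and variances, and treats the active sets as constants. At a kink of the loss it uses any fixed subgradient.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} (SGD on a normalized network)

\smallskip
\textbf{Input:} sample $S$, loss $\ell$, network parameters $K,L,r,\delta,\alpha$, weight decay $\lambda$, step size $\eta$, number of steps $T$, batch size.
\begin{enumerate}
\item Draw the entries of $W_0$ from $\mathcal N(0,\frac1{n+1})$, the entries of $W_1,\dots,W_\Lambda$ from $\mathcal N(0,\frac1r)$, and $\theta_1,\dots,\theta_K$ uniformly from $[0,1]$, all independently. Set $v_1=\dots=v_K=0$.
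\item Repeat $T$ times: compute the active sets, draw a mini-batch $\mathcal B$ of independent uniform indices from $[m]$, and take a gradient step of size $\eta$ in $(\W,v_1,\dots,v_K)$ on
\[
\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\ \sum_{j\le K:\,i\in I_j}\ell(f_j(\x_i),y_i)+\frac{\lambda}{2}\sum_{j=1}^K\|\alpha v_j\|^2 .
\]
\item Return the final network.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Main results}

\begin{theorem}\label{thm:main}
Given $n,d,b$ and $\epsilon$, there is a choice of parameters for Algorithm 1 with
\begin{itemize}
\item $K=\Theta\left(N(b+\log(N/\epsilon))/\epsilon^5\right)$, $\ m=\Theta(K^3N^2\log K)$ and $\lambda=\epsilon^2/(36N)$,
\item $L,\ r,\ \alpha,\ T,\ 1/\delta$ and $1/\eta$ at most $(n^db/\epsilon)^{O(1)}$,
\item any batch size,
\end{itemize}
for which the following holds. Let $0\le\mu\le\frac12-\epsilon$, let $\cD$ be any $(d,b,\mu)$-separable distribution, and use the loss $\ell^{\mu+\epsilon}$. Then the returned classifier $h$ satisfies
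\[
\E\,\cL^{0-1}_\cD(h)\le\mu+10\epsilon .
\]
The expectation is over the sample and the randomness of the algorithm.
\end{theorem}

Next we consider a single block, where exits play no role and the output is the real function $f_1$. Corollary 4 of~\cite{daniely17} competes with polynomials whose \emph{coefficients} are polynomially bounded. With normalization, SGD competes on the training set with polynomials whose \emph{values} are polynomially bounded.

\begin{theorem}\label{thm:convex}
Let $\ell$ be any convex $1$-Lipschitz loss, let $M\ge1$, and let $K=1$. Given $n,d,m,b,M$ and $\epsilon$, there is a choice of $L,r,\alpha,T,1/\delta,1/\lambda,1/\eta\le(n^dmbM/\epsilon)^{O(1)}$ such that for every sample $S$ of size $m$ and every batch size, with probability at least $1-3\epsilon$, Algorithm 1 returns $f_1$ with
\[
\cL_S(f_1)\le\min\left\{\cL_S(p):\ \|p\|\le2^b,\ \mean_{[m]}p^2\le M^2\right\}+\epsilon .
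\]
\end{theorem}

Both theorems rest on the next one. A \emph{chain} is a sequence $[m]=I_1\supseteq\dots\supseteq I_K\ne\emptyset$. There are at most $K^m$ chains. If the sample is fixed and a given chain is used as the active sets, then $\xi_j(\x)$ is a smooth function of $\W$.

\begin{theorem}\label{thm:init}
There are universal constants $c,c'$ such that, given $n,d,m,K,b$ and $\epsilon$, there is a choice of $L,1/\delta\le(n^dmKb/\epsilon)^{c'}$ with the following property. Let $r\ge(n^dmKb/\epsilon)^{c'}$ and $\x_1,\dots,\x_m\in\cX$. With probability at least $1-\epsilon$ over the initial weights $\W^0$, for every chain and every $j\in[K]$:
\begin{enumerate}
\item At $\W^0$ we have $\mean_{I_j}\|\xi_j\|^2\le2$.
\item At $\W^0$, every polynomial $p$ equals $\langle u,\xi_j\rangle$ for some $u$ with
\[
\|u\|^2\le8N\mean_{I_j}p^2+4^{-b}\|p\|^2 .
\]
\item For every $i\in I_j$, the map $\W\mapsto\xi_j(\x_i)$ is $r^c$-Lipschitz on the ball of radius $r^{-c}$ around $\W^0$.
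\end{enumerate}
\end{theorem}

\subsection{Implications}

On $\{\pm1\}^n$ the vector $\phi(\x)$ lies in $\{\pm1\}^N$. Every linear threshold function of $N$ Boolean variables has a strict representation with integer weights of size $2^{O(N\log N)}$~\cite{mtt61}. So on the cube we may always take $b=O(N\log N)$. Replacing $\epsilon$ by $\epsilon/10$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:cube}
Let $\x$ have any distribution on $\{\pm1\}^n$. Let $y$ be the value of any degree $d$ polynomial threshold function, flipped with probability $\mu(\x)\le\mu\le\frac12-\epsilon$. Then Algorithm 1 reaches expected error at most $\mu+\epsilon$ with $(n^d/\epsilon)^{O(1)}$ examples and arithmetic operations.
\end{corollary}

A decision list whose tests are conjunctions of $d$ literals is a threshold of degree $d$. A decision tree of size $s$ is such a list with $d\le\log_2s$~\cite{blum92}. A DNF with $s$ terms is a threshold of degree $O(n^{1/3}\log s)$~\cite{ks04}. This gives the consequences listed in the introduction.

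The guarantees in expectation can be converted to high probability in the usual way. By Markov's inequality, one run has error at most $\mu+2\epsilon$ with probability at least $\epsilon/2$, so it suffices to repeat and validate. When $\mu=0$, Markov's inequality gives high probability for a single run with a smaller $\epsilon$.

\section{Proofs}

\paragraph{Notation.} We write $O_*(a)$ for a scalar or matrix of norm at most $(n^dmKb/\epsilon)^{O(1)}a$. The hidden factor never depends on $\delta$, $L$ or $r$. We will choose $L=O_*(1/\delta)$, then make $\delta$ a small enough inverse polynomial, and then make $r$ a large enough polynomial. The identity matrix is $\mathrm{Id}$.

\subsection{Overview}

Every neuron computes a polynomial, so a layer is described by $r$ vectors in $\R^N$. In suitable coordinates, let $\Sigma$ be $\delta$ times the covariance of the data entering the layer. In Section~\ref{sec:layer} we show that, up to terms of order $\delta^2$, the layer acts on the data by the matrix
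\[
\mathrm{Id}+\tfrac12(\delta-\tr\Sigma)\,\mathrm{Id}-\Sigma .
\]
This drives $\tr\Sigma$ strictly below $\delta$. From then on, each layer expands the directions of tiny variance by a factor of $1+\Omega(\delta/N)$. Hence $O_*(1/\delta)$ layers give exponential amplification (Section~\ref{sec:init}).

One might expect perturbations of the weights to be amplified at the same rate. In Section~\ref{sec:grad} we show that, to first order in $\delta$, their effect grows at most linearly with the depth. The second order terms add up to only $O_*(\Lambda\delta^2)=O_*(\delta)$. This is the purpose of damping.

Given these facts, the hidden weights barely move, and each head solves a strongly convex problem once the heads before it have settled. So the heads converge one after the other, although they are trained together (Section~\ref{sec:opt}). Finally, in Section~\ref{sec:cascade} we bound the error of the limit. Each block either classifies many examples or has a chance of removing the outliers that hide the margin.

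\subsection{A single normalized layer}\label{sec:layer}

For a positive semidefinite $\Sigma\in\R^{N\times N}$ and $g\in\R^N$, let
\[
\psi_\Sigma(g)=\frac{g}{\sqrt{1-\delta+g^\top\Sigma g}} .
\]
We apply $\psi_\Sigma$ to an $r\times N$ matrix row by row. For $U,\Delta\in\R^{r\times N}$ with $U^\top U=r\,\mathrm{Id}$, define
\[
X=\frac{U^\top\Delta}{r},\qquad Y=X+X^\top,\qquad \omega^2=\frac{\|\Delta\|_F^2}{r},\qquad \pi=\omega^2-\|X\|_F^2\ge0 .
\]
We think of $\Delta$ as a perturbation of $U$. Then $X$ describes its part in the column space of $U$, and $\pi$ measures the rest.

\begin{lemma}\label{lem:layer}
Let $s=\tr\Sigma$ and suppose that $s,\delta\le\tau$, where $\tau$ is at most a small enough inverse polynomial in $N$. Fix $U,\Delta$ as above, and let $W\in\R^{r\times r}$ have independent $\mathcal N(0,\frac1r)$ entries. Let $V=\psi_\Sigma(WU)$, and let $E$ be the derivative of $U\mapsto\psi_\Sigma(WU)$ in the direction $\Delta$. Put
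\[
H=(V^\top V/r)^{1/2},\qquad U'=VH^{-1},\qquad\Delta'=EH^{-1},
\]
and define $X',\pi'$ from $(U',\Delta')$. If $k\ge2$ and $r$ is at least a large constant times $N^2k^5/\tau^4$, then with probability at least $1-3N^2e^{-k}$,
\begin{align}
H^2&=(1+\delta-s)\,\mathrm{Id}-2\Sigma+O_*(\tau^2),\label{eq:H}\\
X'&=X-\Sigma Y-\tfrac12\tr(\Sigma Y)\,\mathrm{Id}+O_*(\tau^2\omega),\label{eq:X}\\
\pi'&=\pi+O_*(\tau^2\omega^2).\label{eq:pi}
\end{align}
\end{lemma}

\begin{proof}
By homogeneity we may assume $\omega=1$. The rows of $(WU,W\Delta)$ are independent copies of a Gaussian pair $(g,e)$. Here $g\sim\mathcal N(0,\mathrm{Id})$ and $e=X^\top g+z$, where $z\sim\mathcal N(0,Z)$ is independent of $g$ and $\tr Z=\pi$. Let $q=g^\top\Sigma g$ and $a=(1-\delta+q)^{-1/2}$. The corresponding rows of $V$ and $E$ are
\[
ag\qquad\text{and}\qquad \dot e=ae-a^3(g^\top\Sigma e)\,g .
\]

\emph{Concentration.} We have $a\le\sqrt2$ and $a^2|g^\top\Sigma e|\le a^2\sqrt{q\tau}\,\|e\|\le\|e\|$. Thus $\|\dot e\|\le\sqrt2\,\|e\|(1+\|g\|)$. It follows that every entry of $a^2gg^\top$, $ag\dot e^\top$ and $\dot e\dot e^\top$ has $L^k$ norm $O(Nk^2)$. By the Marcinkiewicz--Zygmund inequality, an average of $r$ independent copies differs from its mean by $O(Nk^{5/2}/\sqrt r)$ in $L^k$. By Markov's inequality, with the stated probability all entries of $V^\top V/r$, $V^\top E/r$ and $E^\top E/r$ are within $\tau^2$ of their means.

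\emph{The means.} Since $1-\delta+q\ge\frac12$, we have $a^2=1+\delta-q+O((\delta+q)^2)$ and $a^4=1+O(\delta+q)$. We also use the identity $\E[(g^\top Ag)gg^\top]=\tr(A)\,\mathrm{Id}+A+A^\top$. Put
\[
P=\tfrac12(\delta-s)\,\mathrm{Id}-\Sigma,\qquad Q=\tr(\Sigma X)\,\mathrm{Id}+\Sigma X^\top+X\Sigma .
\]
Both matrices are symmetric and $O_*(\tau)$. Terms that are odd in $z$ have mean zero, and $\E[(g^\top\Sigma z)zg^\top]=Z\Sigma$. Therefore, with $\approx$ denoting equality up to $O_*(\tau^2)$,
\begin{align*}
V^\top V/r&\approx\mathrm{Id}+2P,\\
\Xi:=V^\top E/r&\approx(\mathrm{Id}+2P)X-Q,\\
E^\top E/r&\approx\left[X^\top(\mathrm{Id}+2P)X-X^\top Q-QX\right]+\left[Z+PZ+ZP\right].
\end{align*}
The first line is \eqref{eq:H}, and it gives $H^{-1}\approx\mathrm{Id}-P$. Hence
\[
X'=H^{-1}\Xi H^{-1}\approx X+PX-XP-Q=X-\Sigma X-\Sigma X^\top-\tr(\Sigma X)\,\mathrm{Id},
\]
which is \eqref{eq:X}. Finally, $\Xi^\top H^{-2}\Xi$ agrees with the first bracket above up to $O_*(\tau^2)$. So
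\[
\pi'=\tr\left(H^{-1}\left(E^\top E/r-\Xi^\top H^{-2}\Xi\right)H^{-1}\right)\approx\tr\left((\mathrm{Id}-P)(Z+PZ+ZP)(\mathrm{Id}-P)\right)\approx\tr Z .
\]
This is \eqref{eq:pi}.
\end{proof}

\subsection{Initial conditions}\label{sec:init}

\paragraph{The first layer.} Index the monomials by multi-indices $\mathbf a$ of total degree $d$ in the $n+1$ coordinates of $\bar\x$. Then $h_0=A_0\phi$, where a row $g/\sqrt{n+1}$ of $W_0$, with $g$ standard Gaussian, gives the row $(n+1)^{-d/2}\big(\binom d{\mathbf a}g^{\mathbf a}\big)_{\mathbf a}$ of $A_0$.

Take the inner product of this row with a unit vector $w$. Its projection on the Hermite polynomials of degree $d$ has second moment
\[
(n+1)^{-d}\sum_{\mathbf a}w_{\mathbf a}^2\binom d{\mathbf a}^2\mathbf a!\ \ge\ (n+1)^{-d}.
\]
The norm of the row is at most $\|g\|^d$, and $\E\|g\|^{4d}=n^{O(d)}$. Let $R_0=(A_0^\top A_0/r)^{1/2}$. By Chebyshev's inequality, with probability $1-O_*(1/r)$,
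\begin{equation}\label{eq:stem}
\|R_0^{-1}\|^2\le n^{c_0d}\qquad\text{and}\qquad N\|R_0\|^2\le n^{c_0d}
\end{equation}
for a universal $c_0$. By Markov's inequality, with probability $1-O_*(\Lambda/r)$ we also have
\begin{equation}\label{eq:crude}
\|W_l\|_F\le r\ \text{ for all }l,\qquad(1+\|w\|)^d\le r^2\ \text{ for every row }w\text{ of }W_0 .
\end{equation}

\paragraph{Coordinates.} Fix a chain. Let $\bar\phi_l$ and $C_l$ be the mean and covariance of $\phi$ on $I(l)$. For $l\ge1$ we have $h_l=A_l(\phi-\bar\phi_l)$, where $A_l$ is obtained from $W_lA_{l-1}$ by dividing each row by the denominator of its normalization. Starting from $U_0=A_0R_0^{-1}$, define at the initial weights
\begin{gather*}
\Sigma_l=\delta R_{l-1}C_lR_{l-1}^\top,\qquad V_l=\psi_{\Sigma_l}(W_lU_{l-1}),\qquad H_l=(V_l^\top V_l/r)^{1/2},\\
U_l=V_lH_l^{-1},\qquad R_l=H_lR_{l-1}.
\end{gather*}
As $r\ge N$, the $H_l$ are almost surely invertible. By induction, $A_l=U_lR_l$ and $U_l^\top U_l=r\,\mathrm{Id}$. Let $s_l=\tr\Sigma_l$. Define
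\[
F_l(U,W)=\psi_{\Sigma_l}(WU)H_l^{-1},
\]
with $\Sigma_l$ and $H_l$ held fixed, and let $J_l$ be the derivative of $F_l$ in $U$ at $(U_{l-1},W_l)$.

\paragraph{Parameters.} Set
\[
\tau=\delta mn^{c_0d},\qquad\kappa=\frac{\delta}{2(N+1)},\qquad\Gamma=n^{c_0d}+4N(N+1)+1,\qquad L=\left\lceil\frac2\kappa\left(\frac{3\tau}\kappa+\ln(4^b\Gamma)\right)\right\rceil .
\]
The ratio $\tau/\kappa$ does not depend on $\delta$. Thus $L=O_*(1/\delta)$, $\Lambda\tau=O_*(1)$ and $\Lambda\tau^2=O_*(\delta)$. We take $\delta$ small enough that Lemma~\ref{lem:layer} applies, and that whenever \eqref{eq:H} holds its $O_*(\tau^2)$ error yields
\begin{equation}\label{eq:order}
H^2\preceq(1+\delta-s+\kappa)\,\mathrm{Id}-2\Sigma,\qquad H^{-2}\preceq(1-\delta+s+\kappa)\,\mathrm{Id}+2\Sigma .
\end{equation}

\paragraph{The good event.} Call an $r\times N$ matrix \emph{basic} if one entry equals $\sqrt r$ and the others are zero. We say that $\W^0$ is \emph{good} if \eqref{eq:stem} and \eqref{eq:crude} hold, and the following is true. For every chain, every $0\le l'<l\le\Lambda$ with $s_l\le\tau$, and every basic $\Delta_0$, the conclusions of Lemma~\ref{lem:layer} hold for $\Sigma_l$, $U_{l-1}$, $W_l$ and $\Delta=J_{l-1}\cdots J_{l'+1}\Delta_0$.

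For a fixed chain, $\Sigma_l$, $U_{l-1}$ and $\Delta$ depend only on $W_0,\dots,W_{l-1}$, so the lemma applies conditionally on these. There are at most $K^m\Lambda^2rN$ applications. We take $k=\lceil\ln(6K^m\Lambda^2rN^3/\epsilon)\rceil$ and use a union bound. The condition on $r$ in the lemma holds for all $r$ above a polynomial threshold, so for such $r$ the weights $\W^0$ are good with probability at least $1-\epsilon$.

\begin{lemma}\label{lem:amplify}
If $\W^0$ is good, then for every chain $s_l\le\tau$ for all $l$, and items 1 and 2 of Theorem~\ref{thm:init} hold.
\end{lemma}

\begin{proof}
\emph{The trace.} Let $s_l^+=\tr(H_l\Sigma_lH_l)=\delta\mean_{I(l)}\|h_l\|^2/r$. Inside a block, $s_{l+1}=s_l^+$. If $s_l\le\tau$, then \eqref{eq:order} and $\tr\Sigma_l^2\ge s_l^2/N$ give
\[
s_l^+\le\Phi(s_l),\qquad\text{where }\ \Phi(s)=s\left(1+\delta+\kappa-(1+2/N)s\right).
\]
Let $s^*=\delta N/(N+1)=\delta-2\kappa$. The function $\Phi$ is increasing on $[0,\tau]$, and $\Phi(s)\le(1-\kappa)s$ for $s\ge s^*$. Hence $s_l^+\le(1-\kappa)\max(s_l,s^*)$.

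Consider a block whose first layer has $s_l\le\tau$. All its layers then have $s_l\le\tau$. Those with $s_l>s^*$ form an initial segment, which we call the transient. Over the transient $\sum s_l\le\tau/\kappa$, so its length is at most $\tau/(\kappa s^*)\le\tau/\kappa^2\le L/2$. At the end of the block $s_l^+\le s^*\le\delta$, which is item 1.

For $I'\subseteq I$, the covariance on $I'$ is at most $|I|/|I'|\le m$ times the covariance on $I$. So the next block starts with $s_{l+1}\le m\delta\le\tau$. By \eqref{eq:stem} we have $s_1\le\tau$, and by induction the above applies to all blocks.

\emph{The norm.} Let $p=\langle w,\phi\rangle$ and $w_l=R_l^{-\top}w$. Then $w_l=H_l^{-1}w_{l-1}$ and $w_{l-1}^\top\Sigma_lw_{l-1}=\delta\var_{I(l)}p$. By \eqref{eq:order}, a layer in the transient multiplies $\|w_{l-1}\|^2$ by at most $1+3s_l$, and every other layer satisfies
\[
\|w_l\|^2\le(1-\kappa)\|w_{l-1}\|^2+2\delta\var_{I(l)}p .
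\]
Since $2\delta/\kappa=4(N+1)$, we get
\[
\|w_{jL}\|^2\le e^{3\tau/\kappa-\kappa L/2}\|w_{(j-1)L}\|^2+4(N+1)\var_{I_j}p .
\]
The exponential factor is at most $4^{-b}/\Gamma$. Also $\|w_0\|^2\le\Gamma\|p\|^2$ and $\var_{I_j}p\le N\|p\|^2$. By induction $\|w_{jL}\|^2\le\Gamma\|p\|^2$ for all $j$, and therefore
\[
\|w_{jL}\|^2\le4^{-b}\|p\|^2+4(N+1)\var_{I_j}p .
\]
Take $u=(U_{jL}w_{jL}/\sqrt r,\ \mean_{I_j}p)$. Then $\langle u,\xi_j\rangle=p$ and $\|u\|^2=\|w_{jL}\|^2+(\mean_{I_j}p)^2$, which gives item 2.
\end{proof}

\subsection{Boundedness of the gradients}\label{sec:grad}

\begin{lemma}\label{lem:jacobian}
If $\W^0$ is good, then $\|J_l\cdots J_{l'+1}\|=O_*(\sqrt r)$ for every chain and all $l'<l$.
\end{lemma}

\begin{proof}
Start with a basic matrix $\Delta_{l'}$ and let $\Delta_l=J_l\Delta_{l-1}$ for $l>l'$. Define $X_l,Y_l,\omega_l,\pi_l$ from $(U_l,\Delta_l)$. Then $\omega_{l'}=1$. Let $\Omega=\max_l\omega_l$. By Lemma~\ref{lem:amplify}, equations \eqref{eq:X} and \eqref{eq:pi} hold at every layer.

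Consider two self-adjoint operators on the space of symmetric matrices with the Frobenius inner product,
\[
\mathcal M(Y)=Y+\tfrac12\tr(Y)\,\mathrm{Id},\qquad\mathcal S_l(Y)=\Sigma_lY+Y\Sigma_l .
\]
The eigenvalues of $\mathcal M$ are $1$ and $1+N/2$, and those of $\mathcal S_l$ lie in $[0,2\tau]$. Adding \eqref{eq:X} to its transpose gives $Y_l=Y_{l-1}-\mathcal M\mathcal S_lY_{l-1}+O_*(\tau^2\Omega)$. Equivalently,
\[
\mathcal M^{-1/2}Y_l=\left(\mathrm{Id}-\mathcal M^{1/2}\mathcal S_l\mathcal M^{1/2}\right)\mathcal M^{-1/2}Y_{l-1}+O_*(\tau^2\Omega).
\]
As $(N+2)\tau\le1$, the operator in parentheses has norm at most $1$. Since $\mathcal M$ does not depend on $l$, we can iterate and get
\[
\|Y_l\|_F=O_*(1+\Lambda\tau^2\Omega)=O_*(1+\delta\Omega).
\]
The first order term in \eqref{eq:X} depends on $X$ only through $Y$. Summing it over the layers gives
\[
\|X_l\|_F\le1+O_*(\Lambda\tau)\max_{l''}\|Y_{l''}\|_F+O_*(\Lambda\tau^2\Omega)=O_*(1+\delta\Omega).
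\]
Summing \eqref{eq:pi} gives $\pi_l\le1+O_*(\delta\Omega^2)$. Since $\omega_l^2=\|X_l\|_F^2+\pi_l$, we conclude that
\[
\Omega\le O_*(1)+O_*(\sqrt\delta)\,\Omega .
\]
Our last requirement on $\delta$ is that the coefficient of $\Omega$ on the right is at most $\frac12$. Then $\Omega=O_*(1)$. The $rN$ basic matrices form an orthogonal basis, so the operator norm is at most $\sqrt{rN}\cdot O_*(1)$.
\end{proof}

\begin{lemma}\label{lem:lipschitz}
If $\W^0$ is good, then item 3 of Theorem~\ref{thm:init} holds.
\end{lemma}

\begin{proof}
Fix a chain. For other weights $\tilde\W$, let $\tilde A_l$ be the corresponding matrices and put $\tilde U_l=\tilde A_lR_l^{-1}$, where $R_l$ is still computed at $\W^0$. If $g$ is a row of $\tilde W_l\tilde U_{l-1}$, then the variance of the corresponding pre-activation on $I(l)$ is $g^\top\Sigma_lg/\delta$. Therefore
\[
\tilde U_l=F_l(\tilde U_{l-1},\tilde W_l)
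\]
holds exactly. The matrices $R_l$, which may be exponentially large, do not appear in this recursion.

Recall that $\|\Sigma_l\|\le1$, $\|H_l^{-1}\|\le2$ and $1-\delta+g^\top\Sigma_lg\ge\frac12$. Together with \eqref{eq:stem}, \eqref{eq:crude} and Lemma~\ref{lem:jacobian}, this gives a number $1\le\beta\le r^{O(1)}$ that bounds each of the following:
\begin{itemize}
\item the first and second derivatives of $F_l$ within distance $1$ of $(U_{l-1},W_l)$,
\item the derivative of $\tilde U_0$ within distance $1$ of $\W^0$,
\item all the products $J_l\cdots J_{l'+1}$.
\end{itemize}
Let $\Psi=3\Lambda\beta^2$ and $\rho_0=1/(\Psi(\Psi+1))$, and let $D_l$ be the derivative of $\tilde U_l$ with respect to $\tilde\W$. We claim that $\|D_l\|\le\Psi$ on the ball of radius $\rho_0$ around $\W^0$.

This holds for $l=0$. Assume that it holds for all layers before $l$, and let $1\le l'\le l$. The point $(\tilde U_{l'-1},\tilde W_{l'})$ is within $(\Psi+1)\rho_0\le1$ of its initial value. So the derivative of $F_{l'}$ in $U$ at this point differs from $J_{l'}$ by at most $\beta(\Psi+1)\rho_0$. By the chain rule,
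\[
\|D_{l'}-J_{l'}D_{l'-1}\|\le\beta(\Psi+1)\rho_0\Psi+\beta=2\beta .
\]
Unrolling gives $\|D_l\|\le\beta^2+2\Lambda\beta^2\le\Psi$, which proves the claim.

Finally, let $l=jL$ and $i\in I_j$. The output of layer $l$ on $\x_i$ is $\tilde U_lR_l(\phi(\x_i)-\bar\phi_l)$. By item 1 we have $\|R_l(\phi(\x_i)-\bar\phi_l)\|^2=\|h_l(\x_i)\|^2/r\le m\le r$. So $\xi_j(\x_i)$ is $\Psi$-Lipschitz on the ball. Both $\Psi$ and $1/\rho_0$ are $r^{O(1)}$.
\end{proof}

\subsection{Optimization given good initialization}\label{sec:opt}

Fix the sample, a convex $1$-Lipschitz loss, $0<\lambda\le1$, and weights $\W^0$ that satisfy the conclusions of Theorem~\ref{thm:init}. Given the thresholds, we define the \emph{limit cascade} block by block, starting from $I_1^*=[m]$. Let $\xi_j^*$ be the representation at $\W^0$ with active sets $I_1^*,\dots,I_j^*$. Let $u_j^*$ be the minimizer of
\[
\mathcal F_j(u)=\frac1m\sum_{i\in I_j^*}\ell(\langle u,\xi_j^*(\x_i)\rangle,y_i)+\frac\lambda2\|u\|^2 .
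\]
Let $f_j^*=\langle u_j^*,\xi_j^*\rangle$, and define $\chi_j^*$ and $I_{j+1}^*$ by the exit rule. We stop if the active set becomes empty. Note that $I_j^*$, $f_j^*$ and $\chi_j^*$ depend on the thresholds only through $\theta_1,\dots,\theta_{j-1}$.

\begin{lemma}\label{lem:opt}
Let $\gamma=\epsilon/(2K(m+1))$. There are $\alpha,T,1/\eta\le(r/\lambda)^{O(1)}$, depending only on $r,m,K,\lambda,\epsilon$, such that the following holds with probability at least $1-2\epsilon$ over the thresholds and the mini-batches. After $T$ steps, $I_j=I_j^*$ for all $j$, and $|f_j(\x_i)-f_j^*(\x_i)|\le\gamma<\theta_j$ for all $j\le K$ and $i\in I_j^*$.
\end{lemma}

\begin{proof}
Write $u_j=\alpha v_j$. In these variables the heads take steps of size $\eta'=\alpha^2\eta$. Put
\begin{gather*}
G=3\sqrt m,\qquad\bar u=\frac G\lambda,\qquad\zeta=\frac\gamma{2G},\\
\rho=\min\left\{\frac{\gamma}{2(\bar u+2G)},\ \frac{\lambda\zeta^2}{16\bar u}\right\},\qquad T_0=\frac1\lambda\ln\frac{16\bar u^2}{\zeta^2}.
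\end{gather*}
We choose $\eta'\le1$ below, and set $T_1=\lceil T_0/\eta'\rceil$ and $T=KT_1$. Thus $\eta'T\le K(T_0+1)$. Set $\alpha^2=K^2(T_0+1)\bar ur^{2c}/\rho$.

\emph{The hidden weights.} Suppose that so far $\W$ has stayed within $\rho r^{-c}$ of $\W^0$. At any step, the nonempty active sets can be extended to a chain, so Theorem~\ref{thm:init} applies to them. Hence for $i\in I_j$, the vector $\xi_j(\x_i)$ is within $\rho$ of its value at $\W^0$ for the same active sets, and has norm at most $\sqrt{2m}+1\le G$.

A step multiplies $u_j$ by $1-\eta'\lambda$ and adds a vector of norm at most $\eta'G$. So $\|u_j\|\le\bar u$, and the gradient in $\W$ has norm at most $K\bar ur^c$. As $\eta TK\bar ur^c\le\rho r^{-c}$, the weights never leave the ball. The optimality condition for $\mathcal F_j$ also gives $\|u_j^*\|\le\bar u$.

\emph{The thresholds.} Given the earlier thresholds, the probability that $\theta_j$ is within $\gamma$ of $0$ or of one of the numbers $\chi_j^*(\x_i)$ is at most $2\gamma(m+1)=\epsilon/K$. Assume that this happens for no $j$.

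Consider a time at which $I_1,\dots,I_j$ agree with the limit cascade and $\|u_j-u_j^*\|\le\zeta$. Then on $I_j$ both $|f_j-f_j^*|$ and $|\chi_j-\chi_j^*|$ are at most $\zeta G+\bar u\rho+2G\rho\le\gamma$. Consequently $I_{j+1}=I_{j+1}^*$.

\emph{The noise.} Let $u_j^t$ be head $j$ at time $t$ and let $\hat g_j^t$ be its stochastic gradient, so $\|\hat g_j^t\|\le2G$. Let $g_j^t$ be the expectation of $\hat g_j^t$ given the past. The variables
\[
Z_j^t=2\langle g_j^t-\hat g_j^t,\ u_j^t-u_j^*\rangle
\]
are martingale differences bounded by $16G\bar u$. By Doob's inequality and a union bound over $j$, with probability at least $1-\epsilon$ all their partial sums are at most $16G\bar u\sqrt{TK/\epsilon}$ in absolute value. Assume this. By summation by parts, a sum of $Z_j^t$ over an interval of times, with nondecreasing weights in $[0,1]$, is at most twice this bound.

\emph{Convergence.} We show by induction on $j$ that $I_1,\dots,I_j$ agree with the limit cascade at all times in $[(j-1)T_1,T]$. This is trivial for $j=1$. Assume it for $j$, and that $I_j^*\neq\emptyset$, as otherwise there is nothing more to prove.

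At such a time, $g_j^t$ is a subgradient at $u_j^t$ of a convex function that differs from $\mathcal F_j$ by at most $\bar u\rho$ on the ball of radius $\bar u$. Since $\mathcal F_j$ is $\lambda$-strongly convex,
\[
\langle g_j^t,u_j^t-u_j^*\rangle\ge\frac\lambda2\|u_j^t-u_j^*\|^2-2\bar u\rho .
\]
Therefore
\[
\|u_j^{t+1}-u_j^*\|^2\le(1-\eta'\lambda)\|u_j^t-u_j^*\|^2+4\eta'\bar u\rho+4\eta'^2G^2+\eta'Z_j^t .
\]
Iterating from time $(j-1)T_1$, we obtain for all $t\in[jT_1,T]$ that
\[
\|u_j^t-u_j^*\|^2\le4\bar u^2e^{-\lambda T_0}+\frac{4\bar u\rho}\lambda+\frac{4\eta'G^2}\lambda+32G\bar uK\sqrt{\frac{\eta'(T_0+1)}\epsilon}.
\]
The first two terms are at most $\zeta^2/4$ each. So are the last two, for a small enough inverse polynomial $\eta'$. Thus $\|u_j^t-u_j^*\|\le\zeta$ and $I_{j+1}=I_{j+1}^*$ throughout $[jT_1,T]$. This completes the induction. All parameters are $(r/\lambda)^{O(1)}$, because $r\ge mK/\epsilon$.
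\end{proof}

\subsection{The error of the limit cascade}\label{sec:cascade}

We now work in the setting of Theorem~\ref{thm:main}. Let $p$ be a polynomial that witnesses the separability of $\cD$, and let $\nu=\mu+\epsilon$. Let $n_i\in\{0,1\}$ indicate that $y_i\ne\sign p(\x_i)$. Set
\[
D=1+\frac4\epsilon\ln\frac{4^bN}\epsilon,\qquad B=\frac{18ND}\epsilon,\qquad K=\left\lceil\frac{8B}{\epsilon^3}\right\rceil .
\]
A \emph{test} is a condition $q(\x)>0$ or $q(\x)\ge0$, where $q$ has degree at most $2d$. A \emph{cell} is an intersection of at most $2K+2$ tests.

For any weights and any normalization statistics, $f_j$ has degree at most $d$ and $\|\xi_j\|^2$ has degree at most $2d$. So $\chi_j(\x)<\theta_j$ is the intersection of two tests. It follows that the classifier computed by the network is a fixed Boolean function of $3K$ tests, where dropped blocks correspond to constant tests. Let $\mathcal H$ be the class of all classifiers of this form.

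\begin{lemma}\label{lem:uniform}
For a suitable $m=\Theta(K^3N^2\log K)$, with probability at least $1-\epsilon$ over the sample:
\begin{enumerate}
\item $|p(\x_i)|\ge1$ for all $i$, and every cell $\mathcal C$ satisfies $\sum_{i:\,\x_i\in\mathcal C}(n_i-\mu)\le m/K$.
\item For every $h\in\mathcal H$, $\cL^{0-1}_\cD(h)$ exceeds the training error of $h$ by at most $1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a class of functions with values in $[-1,1]$ has at most $\Pi$ restrictions to any $m$ points. Then with probability at least $1-\epsilon$, all empirical means are within $O(\sqrt{\log(2\Pi/\epsilon)/m})$ of the expectations~\cite[Chapter 26]{ssbd14}.

Polynomials of degree at most $2d$ form a space of dimension at most $N^2$. By Sauer's lemma, tests have at most $2(m+1)^{N^2}$ restrictions. Apply the bound to the error indicators of $\mathcal H$, together with the functions $1_{\mathcal C}(\x)\left(1[y\ne\sign p(\x)]-\mu\right)$, whose expectations are nonpositive. Here $\log\Pi=O(KN^2\log m)$, so the deviation is at most $1/K$.
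\end{proof}

Consider an example $i$ that exits the limit cascade at block $j$. We call the exit \emph{confident} if $|f_j^*(\x_i)|\ge\theta_j$, and \emph{forced} otherwise. A confident exit is \emph{wrong} if $y_if_j^*(\x_i)<0$. An example is \emph{lost} if its exit is forced or wrong, or if it never exits.

\begin{lemma}\label{lem:cascade}
Fix a sample and initial weights that satisfy the conclusions of Lemma~\ref{lem:uniform} and Theorem~\ref{thm:init}. Then the expected number of lost examples, over the thresholds, is at most $(\nu+4\epsilon)m$.
\end{lemma}

\begin{proof}
Call block $j$ \emph{live} if $|I_j^*|\ge\epsilon m$. Condition on $\theta_1,\dots,\theta_{j-1}$, suppose that block $j$ is live, and write $I=I_j^*$. For a function $f$, let
\[
\mathrm{gain}(f)=\sum_{i\in I}\left(\nu-\ell^\nu(f(\x_i),y_i)\right).
\]
With $z=y_if(\x_i)$, the $i$th term equals $\nu\min(z,1)$ if $z\ge0$, and $-(1-\nu)|z|$ if $z<0$. The definition of $u_j^*$ gives
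\begin{equation}\label{eq:gain}
\mathrm{gain}(f_j^*)\ge\mathrm{gain}(\langle u,\xi_j^*\rangle)-\tfrac12m\lambda\|u\|^2\qquad\text{for every }u .
\end{equation}
Taking $u=0$ shows that $\mathrm{gain}(f_j^*)\ge0$. Example $i$ makes a confident exit with probability $\min(|f_j^*(\x_i)|,1)$. Comparing term by term, we find that in this block
\begin{equation}\label{eq:wrong}
\E\left[\nu\cdot\#\text{confident}-\#\text{wrong}\right]\ge\mathrm{gain}(f_j^*)\ge0 .
\end{equation}
Example $i$ makes a forced exit with probability at most $\|\xi_j^*(\x_i)\|^2/K$. By item 1 of Theorem~\ref{thm:init},
\begin{equation}\label{eq:forced}
\E\left[\#\text{forced}\right]\le2m/K .
\end{equation}

Next we bound the number of live blocks. Let $\sigma^2=\mean_Ip^2\ge1$ and $f=p/(\sigma\sqrt B)$, so that $\sum_{i\in I}f(\x_i)^2=|I|/B$. By item 2 of Theorem~\ref{thm:init}, we have $f=\langle u,\xi_j^*\rangle$ with $\|u\|^2\le9N/B$. Let
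\[
O=\{i\in I:|f(\x_i)|>1\}.
\]
Call the block \emph{flat} if $O$ contributes at most an $\epsilon/4$ fraction of $\sum_{i\in I}f(\x_i)^2$, and \emph{spiky} otherwise.

\emph{Flat blocks.} An example in $O$ contributes at least $-|f(\x_i)|\ge-f(\x_i)^2$ to $\mathrm{gain}(f)$. An example in $I\setminus O$ contributes
\[
|f(\x_i)|(\nu-n_i)\ge\epsilon f(\x_i)^2-|f(\x_i)|(n_i-\mu).
\]
For $0\le a\le1$, the set $\{i\in I:a<|f(\x_i)|\le1\}$ consists of the examples in a cell. Hence
\[
\sum_{i\in I\setminus O}|f(\x_i)|(n_i-\mu)=\int_0^1\sum_{i\in I:\ a<|f(\x_i)|\le1}(n_i-\mu)\,da\le\frac mK .
\]
It follows that
\[
\mathrm{gain}(f)\ge\frac{|I|}B\left(\epsilon\left(1-\frac\epsilon4\right)-\frac\epsilon4\right)-\frac mK\ge\frac{\epsilon^2m}{2B}-\frac{\epsilon^2m}{8B}.
\]
Also $\frac12\lambda\|u\|^2\le\epsilon^2/(8B)$. By \eqref{eq:gain} and \eqref{eq:wrong}, the expected number of exits at a flat block is at least $\epsilon^2m/(4B)$. There are at most $m$ exits in total, so the expected number of flat blocks is at most $4B/\epsilon^2\le\epsilon K/2$.

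\emph{Spiky blocks.} Every $i\in O$ has $\|\xi_j^*(\x_i)\|^2\ge1/\|u\|^2\ge B/(9N)$. So all of $O$ exits if $\theta_j\le B/(9NK)$, which happens with probability $B/(9NK)$. In that event, the sum of $p(\x_i)^2$ over the active set is multiplied by at most $1-\epsilon/4$.

This sum never increases, starts at no more than $4^bNm$, and is at least $\epsilon m$ at a live block. So the event occurs at no more than $D$ spiky blocks. The expected number of spiky blocks is therefore at most $9NKD/B=\epsilon K/2$.

\emph{Conclusion.} The expected number of live blocks is at most $\epsilon K$. Summing \eqref{eq:wrong} and \eqref{eq:forced} over them, the live blocks have in expectation at most $\nu m$ wrong exits and at most $2\epsilon m$ forced exits. We count every example that survives all the live blocks as lost. There are fewer than $\epsilon m$ of these unless all $K$ blocks are live, and by Markov's inequality this has probability at most $\epsilon$. So these examples add at most $2\epsilon m$ in expectation.
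\end{proof}

\paragraph{Derivation of the main theorems.} Theorem~\ref{thm:init} follows from Lemmas~\ref{lem:amplify} and~\ref{lem:lipschitz}, since $\W^0$ is good with probability at least $1-\epsilon$.

For Theorem~\ref{thm:main}, choose $K$ and $m$ as in Section~\ref{sec:cascade}, then $\delta,L,r$ by Theorem~\ref{thm:init}, and then $\alpha,\eta,T$ by Lemma~\ref{lem:opt}. The conclusions of Lemma~\ref{lem:uniform}, Theorem~\ref{thm:init} and Lemma~\ref{lem:opt} fail with total probability at most $4\epsilon$. When they all hold, every training example leaves the returned network at the same block as it leaves the limit cascade. If the exit is confident then the prediction is also the same, because $\gamma<\theta_j$. So only lost examples can be misclassified. By Lemmas~\ref{lem:uniform} and~\ref{lem:cascade},
\[
\E\,\cL^{0-1}_\cD(h)\le4\epsilon+(\nu+4\epsilon)+\frac1K\le\mu+10\epsilon .
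\]

For Theorem~\ref{thm:convex}, take $\lambda=\epsilon/(8NM^2+1)$. By item 2 of Theorem~\ref{thm:init}, every polynomial $p$ in the minimum satisfies $\cL_S(f_1^*)\le\mathcal F_1(u_1^*)\le\cL_S(p)+\epsilon/2$. By Lemma~\ref{lem:opt}, $\cL_S(f_1)\le\cL_S(f_1^*)+\gamma$, and $\gamma\le\epsilon/2$. The total failure probability is at most $3\epsilon$. \qed

\begin{thebibliography}{99}

\bibitem{as20} E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

\bibitem{bw08} P. Bartlett and M. Wegkamp. Classification with a reject option using a hinge loss. \emph{JMLR}, 2008.

\bibitem{barzilai26} D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.

\bibitem{blum92} A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. \emph{Information Processing Letters}, 1992.

\bibitem{bfkv98} A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.

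\bibitem{bgms18} A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. In \emph{ICLR}, 2018.

\bibitem{bvw07} H. Buhrman, N. Vereshchagin and R. de Wolf. On computation and communication with small bias. In \emph{CCC}, 2007.

\bibitem{clw26} Z. Chen, Y. Liang and X. Wang. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.

\bibitem{cob19} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem{djb21} H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. In \emph{NeurIPS}, 2021.

\bibitem{daniely17} A. Daniely. SGD learns the conjugate kernel class of the network. arXiv:1702.08503, 2017.

\bibitem{df19} A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.

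\bibitem{dfs16} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NIPS}, 2016.

\bibitem{dgt19} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem{dv04} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{JCSS}, 2004.

\bibitem{fcg21} S. Frei, Y. Cao and Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. arXiv:2010.00539, 2020.

\bibitem{is15} S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. In \emph{ICML}, 2015.

\bibitem{jgh18} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

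\bibitem{ks04} A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{JCSS}, 2004.

\bibitem{li17} X. Li, Z. Liu, P. Luo, C. C. Loy and X. Tang. Not all pixels are equal: Difficulty-aware semantic segmentation via deep layer cascade. In \emph{CVPR}, 2017.

\bibitem{meterez24} A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. R\"atsch and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. arXiv:2310.02012, 2023.

\bibitem{mtt61} S. Muroga, I. Toda and S. Takasu. Theory of majority decision elements. \emph{Journal of the Franklin Institute}, 1961.

\bibitem{nt22} R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem{schoenholz17} S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. In \emph{ICLR}, 2017.

\bibitem{ssbd14} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

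\bibitem{shdj26} A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

\bibitem{branchy16} S. Teerapittayanon, B. McDanel and H. T. Kung. BranchyNet: Fast inference via early exiting from deep neural networks. In \emph{ICPR}, 2016.

\bibitem{yang19} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. Schoenholz. A mean field theory of batch normalization. In \emph{ICLR}, 2019.

\end{thebibliography}

\end{document}
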